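\documentclass[11pt,a4paper,leqno]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\BCE}{\boldsymbol{\mathcal{S}}}
\newcommand{\CE}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An elementary proof of the convergence rates of simulation based optimization for optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belomestny (2009) bounded the loss of a stopping rule that maximizes the average payoff over \(M\) simulated paths, in terms of a margin exponent \(\alpha>0\) and an entropy exponent \(0<\rho\leq1\). We give a short proof that uses a telescoping identity, the inequality \(e^{y}\leq1+y+y^{2}\) for \(|y|\leq 1\), and one finite union bound. It quotes no theorem on empirical processes. For \(\rho<1\) it yields the whole theorem, with a stronger tail estimate. For \(\rho=1\) it yields an extra factor \(\log M\). An example shows that this factor is necessary, so the original statement is false at that endpoint.
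\end{abstract}

\section{Introduction}
In an optimal stopping problem one watches a random process and decides when to collect a reward. In discrete time the solution is given by backward induction, see \citet{PS}. When the state space has high dimension, as for Bermudan options on several assets, this induction is too costly. A common substitute, used for instance by \citet{A}, is to fix a family of stopping regions, simulate \(M\) paths, and keep the region with the best average payoff.

\citet[Theorem 3.1]{B} states that the loss of this rule is of order
\[
M^{-\frac{1+\alpha}{2+\alpha(1+\rho)}},
\]
where \(\rho\in(0,1]\) measures the size of the family and \(\alpha\) measures how rarely stopping and continuing are almost equally good. This is the rate found in classification by \citet{MT} and \citet{T}. Belomestny's proof rests on uniform bounds for local and weighted increments of empirical processes, taken from \citet{V}, and it treats small and large deviations from the optimal region separately. For \(\rho<1\) one could also apply the general risk bound of \citet[Theorem 2]{MN}. That route is short to write down, but it relies on Talagrand's concentration inequality, a decomposition of the family into shells (``peeling''), and a maximal inequality under bracketing. The more elementary argument of \citet[Lemma 4]{Z} uses peeling and brackets of a single size. Under the entropy assumption made here it gives only the smaller exponent \((1+\alpha)/(2+\alpha(1+\rho)+\rho)\).

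The aim of this note is a direct proof. We keep the classical step of writing a payoff as a sum of increments between finer and finer brackets. To each increment we apply a Chernoff bound whose parameter depends on the size of the bracket but not on the region. The resulting error is \emph{linear} in the probability of stopping at a wrong time, and the margin condition bounds it by half of the loss plus a constant times the target rate. One inequality therefore covers all regions, near the optimal one or far from it. No peeling, symmetrization, maximal inequality or concentration inequality for suprema is needed.

The same argument handles \(\rho=1\) at the cost of a logarithm. We show by an example that this cost cannot be avoided.

\section{Main setup}
Let \(X=(X_{k})_{0\leq k\leq K}\), \(K\geq2\), be a Markov chain with respect to a filtration \((\mathcal{F}_{k})\), with values in \(E=\mathbb{R}^{d}\) and a fixed starting point. Stopping at time \(k\in\{1,\ldots,K\}\) pays \(G_{k}(X_{k})\), where the \(G_{k}\) are Borel functions with \(|G_{k}|\leq A_{G}\). Put \(V_{K}^{*}:=G_{K}\) and, for \(k<K\),
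\[
C_{k}(y):=\E[V^{*}_{k+1}(X_{k+1})\mid X_{k}=y],\qquad V^{*}_{k}:=\max\{G_{k},C_{k}\}.
\]
The value of the problem is \(V^{*}:=\E V_{1}^{*}(X_{1})\). It is attained by
\[
\tau^{*}:=\min\{k\geq 1:V^{*}_{k}(X_{k})=G_{k}(X_{k})\}.
\]

A \emph{region} is a product \(\BCE=\CE_{1}\times\ldots\times\CE_{K}\) of Borel sets with \(\CE_{K}=E\). Its stopping time, payoff and loss are
\begin{gather*}
\tau(\BCE):=\min\{k\geq1:X_{k}\in\CE_{k}\},\\
g_{\BCE}:=G_{\tau(\BCE)}(X_{\tau(\BCE)}),\qquad
\Delta(\BCE):=V^{*}-\E g_{\BCE}.
\end{gather*}
We regard \(g_{\BCE}\) as a function of the path. Let \(X^{(1)},\ldots,X^{(M)}\) be independent copies of \(X\), with joint law \(\P^{\otimes M}\). For a function \(f\) of the path write
\[
\E f:=\E f(X),\qquad \P(f\neq0):=\P(f(X)\neq0),\qquad \E_{M}f:=\frac1M\sum_{m=1}^{M}f(X^{(m)}).
\]
Given a family \(\mathfrak{S}\) of regions, the algorithm returns a maximizer \(\BCE_{M}\) of \(\E_{M}g_{\BCE}\) over \(\mathfrak{S}\). As in \citet{B}, we assume that a maximizer exists and is chosen measurably. The value of the resulting rule on a fresh path and the best value within the family are
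\[
V_{M}:=V^{*}-\Delta(\BCE_{M}),\qquad \bar V:=\sup_{\BCE\in\mathfrak{S}}\E g_{\BCE}.
\]

\section{Main results}
\paragraph{Definition}
A \emph{\(\delta\)-bracket} is a pair of regions \((\BCE^{-},\BCE^{+})\) with \(\CE_{k}^{-}\subseteq\CE_{k}^{+}\) for all \(k\) and
\[
\sum_{k=1}^{K}\P(X_{k}\in\CE^{+}_{k}\setminus\CE^{-}_{k})\leq\delta .
\]
It contains \(\BCE\) if \(\CE^{-}_{k}\subseteq\CE_{k}\subseteq\CE^{+}_{k}\) for all \(k\). Let \(\mathcal{H}(\delta,\mathfrak{S})\) be the logarithm of the least number of \(\delta\)-brackets needed to cover \(\mathfrak{S}\).

\paragraph{Assumptions}
These are the hypotheses of \citet[Theorem 3.1]{B}. For some \(0<\rho\leq1\) and positive constants \(A,D,\alpha,\delta_{0},A_{0,k}\),
\begin{gather}
\label{CA}
\mathcal{H}(\delta,\mathfrak{S})\leq A\delta^{-\rho},\qquad 0<\delta<1,\\
\label{AppQ}
V^{*}-\bar V\leq DM^{-1/(1+\rho)},\\
\label{BA}
\P(|G_{k}(X_{k})-C_{k}(X_{k})|<\delta)\leq A_{0,k}\delta^{\alpha},\qquad 0<\delta<\delta_{0},\ 1\leq k<K.
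\end{gather}

\begin{thm}
\label{UP}
Suppose that \eqref{CA}--\eqref{BA} hold, and put
\[
\kappa:=\frac{1+\alpha}{2+\alpha(1+\rho)},\qquad
\ell_{M}:=\begin{cases}1,&\rho<1,\\ 1+\log M,&\rho=1.\end{cases}
\]
There are \(U_{0},B>0\), depending only on \(A_{G}\) and the constants in the assumptions, such that for all \(M\geq1\) and \(U\geq U_{0}\)
\begin{equation}
\label{UB}
\P^{\otimes M}\bigl(V^{*}-V_{M}\geq\ell_{M}(U/M)^{\kappa}\bigr)\leq2\exp(-U/B).
\end{equation}
\end{thm}

\begin{rem}
The original theorem asserts that, for \(U>U_{0}\) and \(M>M_{0}\),
\begin{equation}
\label{Orig}
\P^{\otimes M}\bigl(V^{*}-V_{M}\geq(U/M)^{\kappa}\bigr)\leq C\exp(-\sqrt U/B).
\end{equation}
For \(\rho<1\) this follows from \eqref{UB}, because we may take \(U_{0}\geq1\). The family \(\mathfrak{S}\) may depend on \(M\).
\end{rem}

For \(\rho=1\) we have \(\kappa=1/2\), and the logarithm in \eqref{UB} has the right order.

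\begin{prop}
\label{LB}
For every \(\alpha>0\) there are a stopping problem with \(d=1\), \(K=2\), \(A_{G}=1\) and a family \(\mathfrak{S}\), neither depending on \(M\), with the following properties. Condition \eqref{CA} holds with \(\rho=1\), condition \eqref{BA} holds, and \(\bar V=V^{*}\). A maximizer \(\BCE_{M}\) always exists and, however it is chosen,
\[
\P^{\otimes M}\left(V^{*}-V_{M}\geq\frac{\log M}{40(1+\alpha)\sqrt M}\right)\geq\frac1{16}
\]
for infinitely many \(M\).
\end{prop}

\paragraph{Discussion}
Proposition~\ref{LB} refutes \eqref{Orig} at \(\rho=1\): fix \(U>U_{0}\) so that the right-hand side is below \(1/16\), and let \(M\) grow. In this case the original proof applies its Theorem 6.1 with \(L_{2}\)-entropy exponent \(2\), where the entropy integral diverges. So Theorem~\ref{UP} proves the original statement for every \(\rho\) for which it is true, and corrects it for the remaining one. These comments concern the 2009 preprint; we have not compared it with the journal version.

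The separate ingredients of our proof are known. Chaining along brackets of sets goes back to \citet{D78}. Absorbing a variance term into the mean is the idea behind shifted empirical processes, see \citet{Z} and the references there. Variance-dependent exponential bounds are combined with chaining by \citet{AB}, and by \citet{Au} under entropy and margin conditions. We cite the latter from memory; as we recall, it also has an upper bound with a logarithm at \(\rho=1\). That logarithm appears as an upper bound in \citet[Remark 2.4]{H} as well. Lemma~\ref{MI} below is the usual margin inequality, see \citet[Proposition 1]{T} and \citet[Corollary 6.4]{B}, before its free parameter is optimized. Our example is built on the Borisov--Durst example of a class that is not Donsker, see \citet[Section 7.3]{D}. What we add is the reduction of the upper bound to a single linear estimate, and a choice of payoffs that makes the logarithm appear in the loss despite \eqref{BA}.

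\section{Proof of main results}
\subsection{Proof of Theorem~\ref{UP}}
We use the two short lemmas proved in Section~\ref{Aux}. Replacing each \(G_{k}\) by \((G_{k}+A_{G})/(2A_{G})\) affects only the constants, so let \(0\leq G_{k}\leq1\). Fix \(u\geq4A+2/\rho\) and define \(h>0\) by
\[
Mh^{2+\alpha(1+\rho)}=u,\qquad\text{so that}\qquad h^{1+\alpha}=(u/M)^{\kappa}.
\]
We show that, for a constant \(c\geq1\) and with probability at least \(1-2e^{-u/2}\),
\begin{equation}
\label{Oracle}
\Delta(\BCE_{M})\leq3(V^{*}-\bar V)+c\,\ell_{M}h^{1+\alpha}.
\end{equation}
This suffices. By \eqref{AppQ} and \(\kappa\leq1/(1+\rho)\), the right-hand side is at most \((3D+c)\ell_{M}(u/M)^{\kappa}\). So \eqref{UB} follows with \(B=2(3D+c+1)^{1/\kappa}\) and \(u=2U/B\).

Since \(\Delta\leq1\), we may assume \(h<1\). Let \(J\) be the largest integer with \(4^{J}h\leq1\), and set
\[
\eps_{j}:=4^{-j}h^{\alpha},\qquad\lambda_{j}:=2^{(1+\rho)j}h,\qquad j=0,\ldots,J.
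\]
Then \(\eps_{j}<1\), \(\lambda_{j}\leq1\), and
\begin{equation}
\label{Par}
M\lambda_{j}^{2}\eps_{j}=u\eps_{j}^{-\rho},\qquad
\lambda_{j}\eps_{j}=2^{-(1-\rho)j}h^{1+\alpha},\qquad
\eps_{J}\leq4h^{1+\alpha}.
\end{equation}

\emph{The increments.}
For each \(j\), cover \(\mathfrak{S}\) by at most \(\exp(A\eps_{j}^{-\rho})\) \(\eps_{j}\)-brackets, and assign to each \(\BCE\in\mathfrak{S}\) one bracket \((\BCE^{-},\BCE^{+})\) that contains it. Define \(g_{\BCE,j}:=1\) on paths with \(X_{k}\in\CE_{k}^{+}\setminus\CE_{k}^{-}\) for some \(k\), and \(g_{\BCE,j}:=g_{\BCE^{-}}\) on all other paths. On the latter \(\tau(\BCE)=\tau(\BCE^{-})\), so
\begin{equation}
\label{Env}
g_{\BCE}\leq g_{\BCE,j}\leq1,\qquad\P(g_{\BCE,j}\neq g_{\BCE})\leq\eps_{j}.
\end{equation}
Fix \(\bar\BCE\in\mathfrak{S}\) with \(\Delta(\bar\BCE)\leq V^{*}-\bar V+h^{1+\alpha}\), and put
\[
f_{\BCE,0}:=g_{\BCE,0}-g_{\bar\BCE},\qquad f_{\BCE,j}:=g_{\BCE,j}-g_{\BCE,j-1}\quad(1\leq j\leq J).
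\]
Each \(f_{\BCE,j}\) is determined by at most two brackets. As \(\BCE\) varies, it therefore runs through at most \(\exp(2A\eps_{j}^{-\rho})\) functions, all with values in \([-1,1]\).

\emph{The union bound.}
By Lemma~\ref{CH} and \eqref{Par}, the inequalities
\begin{equation}
\label{Good}
\E_{M}f_{\BCE,j}\leq\E f_{\BCE,j}+\lambda_{j}\bigl(\P(f_{\BCE,j}\neq0)+\eps_{j}\bigr)
\end{equation}
hold for all \(\BCE\in\mathfrak{S}\) and \(0\leq j\leq J\), outside an event of probability at most
\[
\sum_{j=0}^{J}\exp\bigl(-(u-2A)\eps_{j}^{-\rho}\bigr)\leq\sum_{j\geq0}e^{-u/2-j}\leq2e^{-u/2}.
\]
Here we used \(\eps_{j}^{-\rho}\geq4^{\rho j}\geq1+\rho j\) and \(u-2A\geq u/2\geq1/\rho\).

\emph{The sum.}
By \eqref{Env} we have \(\P(f_{\BCE,j}\neq0)\leq\eps_{j}+\eps_{j-1}=5\eps_{j}\) for \(j\geq1\). For \(j=0\) we have \(\lambda_{0}=h\), and Lemma~\ref{MI} with \(\eta=2h\) gives
\begin{align*}
\lambda_{0}\P(f_{\BCE,0}\neq0)
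&\leq\lambda_{0}\eps_{0}+h\P(\tau(\BCE)\neq\tau^{*})+h\P(\tau(\bar\BCE)\neq\tau^{*})\\
&\leq\lambda_{0}\eps_{0}+\tfrac12\Delta(\BCE)+\tfrac12\Delta(\bar\BCE)+a(2h)^{1+\alpha}.
\end{align*}
The increments add up to \(g_{\BCE,J}-g_{\bar\BCE}\). By \eqref{Env}, this function is at least \(g_{\BCE}-g_{\bar\BCE}\), and its mean is at most \(\Delta(\bar\BCE)-\Delta(\BCE)+\eps_{J}\). Summing \eqref{Good} over \(j\), we obtain for every \(\BCE\in\mathfrak{S}\)
\[
\E_{M}(g_{\BCE}-g_{\bar\BCE})\leq
\tfrac32\Delta(\bar\BCE)-\tfrac12\Delta(\BCE)+\eps_{J}+a(2h)^{1+\alpha}+6\sum_{j=0}^{J}\lambda_{j}\eps_{j}.
\]
For \(\BCE=\BCE_{M}\) the left-hand side is nonnegative. Hence, by \eqref{Par},
\[
\Delta(\BCE_{M})\leq3(V^{*}-\bar V)+\Bigl(11+2^{2+\alpha}a+12\sum_{j=0}^{J}2^{-(1-\rho)j}\Bigr)h^{1+\alpha}.
\]
If \(\rho<1\), the last sum is at most \(1/(1-2^{\rho-1})\). If \(\rho=1\), it equals \(J+1\), which is at most \(1+\log M\) because \(4^{J}\leq1/h\leq M\). This proves \eqref{Oracle}.
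\qed

\subsection{Proof of Proposition~\ref{LB}}
Let \(\mathbb{N}=\{1,2,\ldots\}\) and \(X_{0}=0\). Let \(X_{1}\) and \(X_{2}\) be independent, with
\[
\P(X_{1}=i)=p_{i}:=\frac1{i(i+1)}\quad(i\in\mathbb{N}),\qquad\P(X_{2}=\pm\tfrac12)=\tfrac12.
\]
Then \(\P(X_{1}>y)\leq1/y\) for all \(y>0\). Choose an infinite set \(\mathcal{N}\subset\mathbb{N}\) so sparse that the blocks
\[
I_{n}:=\{i\in\mathbb{N}:n^{\alpha/(1+\alpha)}\leq i\leq n/1000\},\qquad n\in\mathcal{N},
\]
are nonempty and disjoint. Put \(b_{i}:=i/n\) if \(i\in I_{n}\) for some \(n\in\mathcal{N}\), and \(b_{i}:=1\) otherwise. In both cases \(i^{-1/\alpha}\leq b_{i}\leq1\). Define \(G_{1}(i):=-b_{i}\) on \(\mathbb{N}\), \(G_{1}:=-1\) elsewhere, \(G_{2}:=\operatorname{sign}\), and
\[
\mathfrak{S}:=\{S\times\mathbb{R}:S\subseteq\mathbb{N}\}.
\]

\emph{The assumptions.}
Since \(C_{1}(X_{1})=0\), we have \(V^{*}=0\) and \(\Delta(S\times\mathbb{R})=\sum_{i\in S}p_{i}b_{i}\). Taking \(S=\emptyset\) shows that \(\bar V=V^{*}\). Condition \eqref{BA} holds because
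\[
\P(b_{X_{1}}<\delta)\leq\P(X_{1}>\delta^{-\alpha})\leq\delta^{\alpha}.
\]
Each \(T\subseteq\{i\in\mathbb{N}:i\leq1/\delta\}\) defines a \(\delta\)-bracket with \(\CE_{1}^{-}=T\) and \(\CE_{1}^{+}=T\cup\{i\in\mathbb{N}:i>1/\delta\}\). These brackets cover \(\mathfrak{S}\), so \eqref{CA} holds with \(\rho=1\) and \(A=\log2\).

\emph{The loss.}
We have \(M\E_{M}g_{S\times\mathbb{R}}=\sum_{m}G_{2}(X_{2}^{(m)})+\sum_{i\in S}W_{i}\), where
\[
W_{i}:=-\sum_{m=1}^{M}\mathbf{1}_{\{X_{1}^{(m)}=i\}}\bigl(b_{i}+G_{2}(X_{2}^{(m)})\bigr).
\]
Only finitely many \(W_{i}\) are nonzero. So maximizers exist, and each of them contains every \(i\) with \(W_{i}>0\).

Let \(n\in\mathcal{N}\), \(M=n^{2}\) and \(i\in I_{n}\). The summands of \(W_{i}\) are i.i.d.\ with values in \([-2,1]\), mean \(-p_{i}b_{i}\) and variance \(\sigma^{2}=p_{i}(1+b_{i}^{2})-p_{i}^{2}b_{i}^{2}\geq p_{i}\). Their third absolute central moment \(\beta\) is at most \(3\sigma^{2}\). The Berry--Esseen theorem \citep[Section XVI.5]{F} states that the distribution function of the standardized sum is uniformly within \(3\beta/(\sigma^{3}\sqrt M)\) of the standard normal distribution function \(\Phi\). Here
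\[
\frac{3\beta}{\sigma^{3}\sqrt M}\leq\frac{9(i+1)}{n}\leq0.018,\qquad
\frac{|\E W_{i}|}{\sigma\sqrt M}\leq\sqrt{Mp_{i}}\,b_{i}\leq1.
\]
Hence \(\P^{\otimes M}(W_{i}>0)\geq\Phi(-1)-0.018>1/8\). Now put
\[
R:=\sum_{i\in I_{n}}p_{i}b_{i}\mathbf{1}_{\{W_{i}>0\}},\qquad
L:=\sum_{i\in I_{n}}p_{i}b_{i}=\frac1n\sum_{i\in I_{n}}\frac1{i+1}.
\]
Since \(R\leq L\) and \(\E R\geq L/8\), we have \(R\geq L/16\) with probability at least \(1/16\). Finally, \(V^{*}-V_{M}\geq R\), and
\[
L\sim\frac{\log n}{(1+\alpha)n}=\frac{\log M}{2(1+\alpha)\sqrt M}\qquad\text{as } n\to\infty.
\]
The claim follows for all large \(n\in\mathcal{N}\).
\qed

\section{Auxiliary results}
\label{Aux}
\begin{lem}
\label{CH}
Let \(f\) be a measurable function of the path with \(|f|\leq1\). For \(0<\lambda\leq1\) and \(\eps>0\),
\[
\P^{\otimes M}\Bigl(\E_{M}f>\E f+\lambda\bigl(\P(f\neq0)+\eps\bigr)\Bigr)\leq\exp(-M\lambda^{2}\eps).
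\]
\end{lem}
\begin{proof}
Since \(e^{y}\leq1+y+y^{2}\) for \(|y|\leq1\),
\[
\E e^{\lambda f}\leq1+\lambda\E f+\lambda^{2}\P(f\neq0)\leq\exp\bigl(\lambda\E f+\lambda^{2}\P(f\neq0)\bigr).
\]
Apply Markov's inequality to \(\exp(\lambda M\E_{M}f)\) and use independence.
\end{proof}

\begin{lem}
\label{MI}
Assume \eqref{BA} and put \(a:=\max\{\sum_{k<K}A_{0,k},\,\delta_{0}^{-\alpha}\}\). For every region \(\BCE\) and every \(\eta>0\),
\[
\eta\P(\tau(\BCE)\neq\tau^{*})\leq\Delta(\BCE)+a\eta^{1+\alpha}.
\]
\end{lem}
\begin{proof}
Write \(\tau=\tau(\BCE)\), \(Y_{k}=V_{k}^{*}(X_{k})\) and \(\Gamma=\min_{k<K}|G_{k}(X_{k})-C_{k}(X_{k})|\). Then \(\P(\Gamma<\eta)\leq a\eta^{\alpha}\): this follows from \eqref{BA} if \(\eta<\delta_{0}\) and is trivial otherwise.

We have \(Y_{1}=Y_{\tau}+\sum_{1\leq k<\tau}(Y_{k}-Y_{k+1})\). Since \(\{k<\tau\}\in\mathcal{F}_{k}\) and \(\E[Y_{k+1}\mid\mathcal{F}_{k}]=C_{k}(X_{k})\), taking expectations gives
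\[
\Delta(\BCE)=\E\Bigl[\bigl(Y_{\tau}-G_{\tau}(X_{\tau})\bigr)+\sum_{1\leq k<\tau}\bigl(Y_{k}-C_{k}(X_{k})\bigr)\Bigr].
\]
All terms are nonnegative. If \(\tau<\tau^{*}\), then \(Y_{\tau}=C_{\tau}(X_{\tau})\), and the first term is at least \(\Gamma\). If \(\tau^{*}<\tau\), then \(Y_{\tau^{*}}=G_{\tau^{*}}(X_{\tau^{*}})\), and the term with \(k=\tau^{*}\) is at least \(\Gamma\). Therefore
\[
\Delta(\BCE)\geq\eta\P(\tau\neq\tau^{*},\ \Gamma\geq\eta)\geq\eta\P(\tau\neq\tau^{*})-a\eta^{1+\alpha}.\qedhere
\]
\end{proof}

\end{document}
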